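\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Functional Regression on Low-Dimensional Sets with Contamination:\\ Pooling and a Third Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric regression on a random function that is recorded with noise at $m$ independent random points for each of $n$ subjects. Lin and Yao obtained a polynomial rate for predictors on a $d$-dimensional manifold by smoothing each curve separately. We replace the manifold by any set with covering numbers of order $r^{-d}$, and learn its geometry by pooling subjects. Let the predictors be $\nu$-H\"older on $[0,1]^p$ with $\nu\le1$, and let the regression functional have smoothness $s$, where either $s=2$ and $d\ge2$, or $1\le s\le2$ and $d\ge2s$. Under exponential tail conditions, the minimax mean squared error for a new, noisily sampled curve is, up to logarithmic factors,
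\[
n^{-2s/(2s+d)}+m^{-1}+(nm^2)^{-2s/\kappa},\qquad \kappa=\max\{s(4+p/\nu),\,4+p/\nu+d\}.
\]
The upper bound also holds for the integrated error at fully observed curves, and it improves the known contamination term by a power of $m$. For rough predictors the last term produces a third phase. The estimator uses exhaustive search and takes $s$, $d$ and $\nu$ as known.
\end{abstract}

\section{Introduction}

Nonparametric regression with a functional predictor (Ferraty and Vieu, 2006) cannot in general attain a polynomial rate of convergence (Mas, 2012). Polynomial rates become possible when the predictor has low intrinsic dimension, which is plausible for many functional data (Chen and M\"uller, 2012). We consider the model
\begin{equation}\label{model}
Y_i=g(X_i)+\varepsilon_i,\qquad X_{ij}^*=X_i(T_{ij})+\zeta_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,m),
\end{equation}
where the $X_i$ take values in an unknown set $\M\subset\mathcal L^2(D)$ and $D=[0,1]^p$. Only the $Y_i$ and the pairs $(T_{ij},X_{ij}^*)$ are observed. We call the $X_i$ curves for every $p$.

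The closest work is Lin and Yao (2021). There $p=1$, $\M$ is a $d$-dimensional manifold, $X$ has a density bounded away from zero and infinity, and $g$ has a bounded second derivative. They smooth each curve and then apply local linear regression on an estimated tangent space, following Cheng and Wu (2013). For curves with H\"older exponent $\nu\le2$, their Theorem 2 bounds the conditional mean squared error at an interior point by
\begin{equation}\label{LY}
O_P\{n^{-4/(d+4)}+m^{-4\beta/(3+\epsilon)}\},\qquad \beta=\nu/(2\nu+1).
\end{equation}
Near the boundary, $3+\epsilon$ becomes $4+\epsilon$. They give no lower bound, and leave the borrowing of information across curves to future work.

Regression on fully observed predictors of low intrinsic dimension has a large literature. It covers manifolds (Bickel and Li, 2007; Liao et al., 2022), subsets of a fixed Euclidean space (Nakada and Imaizumi, 2020), and Lipschitz functions on metric spaces (Kulkarni and Posner, 1995). For discretely sampled curves, Forzani et al.\ (2016) give conditions under which nonparametric estimators retain their properties. Pooling subjects is known to help for mean functions (Cai and Yuan, 2011) and for functional linear regression (H\"ormann and Jammoul, 2021; Yan and Yao, 2026). In \eqref{model} pooling is harder, because only nearby curves should be pooled, and two individual records can be too noisy to reveal whether the curves are close.

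This article makes three contributions. First, we localize the curves without reconstructing them. Only the covering numbers of $\M$ are used, so corners, self-intersections and singular distributions are allowed. So are the translates of a nondifferentiable template, which need not have tangent spaces (cf.\ Donoho and Grimes, 2005). Second, for independent random designs and the range of $(s,d)$ in (B3) below, we attain, up to lower-order factors, the rate
\begin{equation}\label{psi}
\psi=n^{-2s/(2s+d)}+m^{-1}+(nm^2)^{-2s/\kappa},\qquad
\kappa=\max\{s(4+\gamma),\,4+\gamma+d\},\quad \gamma=p/\nu .
\end{equation}
The first term is the classical one (Stone, 1982); our subject is the other two. In the setting of \eqref{LY}, they raise the contamination exponent from $4\beta/3$ to at least $\min(1,4\beta)$. Third, we show that all three terms are necessary when the new curve is also sampled with noise. Unlike \eqref{LY}, our risk is averaged over the new curve, and our upper bound carries a lower-order factor even when $m$ is large.

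Several ingredients are borrowed. Removing the noise bias from Gram matrices is standard in high-dimensional clustering (Royer, 2017; Abbe et al., 2022). Our localization threshold is analogous to the information threshold for separated Gaussian mixtures of Even et al.\ (2024), although no separation is available here. Multiscale local principal components are used for regression by Liao et al.\ (2022). Our final leave-one-out step is a variant of that of Forster and Warmuth (2002).

\section{Estimation of Functional Regression by Pooling}\label{sec:est}

\subsection{Step I: Unsmoothed Summaries of Functional Data}

Write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $\mathcal L^2(D)$. The procedure uses a radius $h$, a group size $q$ and a level $B$, which are specified in Section~\ref{sec:tune}, and the constants $s,d,\nu,L$ of Section~\ref{sec:theory}. Put $\lambda=\log(1/h)$ and $\ell=\lceil\log_2(1/h)\rceil$.

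The target curve takes the place of subject $n$, whose response is never used. If the target comes with $m$ noisy measurements, we use those. If it is a fully observed curve $x$, we set $X_{nj}^*=x(T_{nj})$.

Replace every measurement by $S_{ij}=\mathrm{sign}(X_{ij}^*-BU_{ij})$, where the $U_{ij}$ are independent and uniform on $[-1,1]$. This is the classical device of dithering (Gray and Stockham, 1993), and it essentially removes the dependence on the noise distribution. Split the measurements of each subject into eight blocks of size $m_0=\lfloor m/8\rfloor$. For a resolution $\delta$, divide $D$ into $K=K(\delta)=\lceil\delta^{-1/\nu}\rceil^p$ equal cubes, and let $I(t)$ be the cube containing $t$. Block $b$ is summarized by the step function
\[
Z_i^b=\frac{K}{m_0}\sum_{j\in\text{block }b}S_{ij}1_{I(T_{ij})}.
\]
A set $A$ of subjects used as a subscript denotes an average, as in $Z_A^b=|A|^{-1}\sum_{i\in A}Z_i^b$. The number $K$ may far exceed $m$.

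\subsection{Step II: Estimation of the Multiscale Structure of the Support}

This step uses the resolution $h$. A \emph{group} is a set of $q$ subjects. A group $A$ is \emph{admissible} if $\|Z_A^2\|_\infty$ and $\|Z_A^3\|_\infty$ are at most $\lambda^2\{1+K/(qm)\}$.

\begin{itemize}
\item Let $\hat d(i,A)=\ip{Z_i^1-Z_A^2}{Z_i^1-Z_A^3}$. Choose a nonempty family $\A$ of admissible groups to minimize
\begin{equation}\label{facility}
\sum_{i=1}^n\min_{A\in\A}\hat d(i,A)+\lambda^5qh^2|\A| .
\end{equation}
\item Assign subject $i$ to a group $\hat a(i)\in\A$ that minimizes $\ip{Z_i^4-Z_A^5}{Z_i^4-Z_A^6}$. Let $\A'$ be the range of $\hat a$.
\item Let $\hat\rho(A,A')=\ip{Z_A^5-Z_{A'}^5}{Z_A^6-Z_{A'}^6}$. Consider maps $\pi_0,\ldots,\pi_\ell:\A'\to\A'$ such that $\pi_k$ takes at most $L2^{kd}$ values and $\pi_{k-1}$ is a function of $\pi_k$. Choose them to minimize
\begin{equation}\label{tree}
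\sum_{k=0}^\ell 4^{ks}\sum_{i=1}^n\big|\hat\rho\{\hat a(i),\pi_k\hat a(i)\}\big|^s .
\end{equation}
\end{itemize}
The level sets of $\pi_k\circ\hat a$ form a partition $\mathcal Q_k$ of the subjects into \emph{cells}. These partitions are nested.

\subsection{Step III: Linear Regression on Local Principal Subspaces}

At level $k$ we use the resolution $\delta_k=h^s2^{k(s-1)}$. For $Q\in\mathcal Q_k$, form the matrix
\[
\hat\Gamma_Q=\tfrac12\big(\ip{Z_i^7}{Z_j^8}+\ip{Z_i^8}{Z_j^7}\big)_{i,j\in Q}.
\]
Let $n_Q$ be the number of cells of $\mathcal Q_\ell$ contained in $Q$, and put $J_Q=2n_Q+\lceil2^{(\ell-k)d}\rceil$. Let $V_Q\subset\mathbb R^n$ be spanned by eigenvectors for the $\min(J_Q,|Q|)$ largest eigenvalues of $\hat\Gamma_Q$, extended by zero outside $Q$.

Let $V$ be spanned by all the $V_Q$, at all levels, and the indicators of the cells of $\mathcal Q_\ell$. With $H$ the orthogonal projection onto $V$, the estimate of $g$ at the target is
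\begin{equation}\label{est}
\sum_{j<n}H_{nj}Y_j,\qquad\text{truncated to }[-L,L].
\end{equation}
Ties are resolved using a uniformly random ordering of the subjects, so the construction of $H$ treats all subjects alike.

\subsection{Tuning Parameter Selection}\label{sec:tune}

Take $h=\psi^{1/(2s)}$. If $n$ or $m$ exceeds $\lceil h^{-\kappa}\rceil$, discard data to reduce it to this value, keeping $h$ and $\psi$ fixed. For $h\le 1/2$ we then have
\begin{equation}\label{sizes}
n\ge h^{-2s-d},\qquad m\ge h^{-2s},\qquad nm^2\ge h^{-\kappa},\qquad \max(n,m)\le2h^{-\kappa}.
\end{equation}
Set $q=\lfloor nh^{\bar d}\rfloor$, where $\bar d=\max(d,2s)$. Under (A2) below take $B=2h^{-\eta}$ for a small fixed $\eta>0$, and under (A2$'$) take $B=2+\lambda^2$. If $h>1/2$, if $m<8$, or if no group is admissible, the estimate is zero. The searches in Step II are exhaustive, and we make no claim of computational efficiency.

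\section{Theoretical Properties}\label{sec:theory}

For $\nu\in(0,1]$ let $\|x\|_\nu=\sup_t|x(t)|+\sup_{t\ne u}|x(t)-x(u)|/|t-u|^\nu$. The subjects are independent and identically distributed, and we assume the following about sampling.
\begin{itemize}
\item[(A1)] Given $X_i$, the pairs $(T_{ij},\zeta_{ij})$ are independent and identically distributed, and $E(\zeta_{ij}\mid X_i,T_{ij})=0$. The $T_{ij}$ are independent of $X_i$ and have an unknown density $f$ with $1/L\le f\le L$. The $\varepsilon_i$ are independent of the curves and measurements, with mean zero and variance at most $L^2$.
\item[(A2)] All moments of $\|X\|_\nu$ and $\zeta$ are finite.
\item[(A2$'$)] For some $c>0$, $E\exp(c\|X\|_\nu)$ and $E\exp(c|\zeta|)$ are finite.
\end{itemize}
Here $L\ge3$ is a constant, and only one of (A2) and (A2$'$) is needed. The sampling model of Lin and Yao (2021), under their (A2)--(A4), satisfies (A1) and (A2) with $\nu$ replaced by $\min(\nu,1)$. The structural assumptions are as follows.
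\begin{itemize}
\item[(B1)] For each $r\in(0,1]$, $\M$ is covered by at most $Lr^{-d}$ balls of radius $r$ centred in $\M$. The number $d>0$ need not be an integer.
\item[(B2)] For some $s\in[1,2]$ there is a map $G:\M\to\mathcal L^2(D)$ such that $|g|\le L$, $\|G\|\le L$ and, for $x,y\in\M$,
\[
\|G(y)-G(x)\|\le L\|y-x\|^{s-1},\qquad |g(y)-g(x)-\ip{G(x)}{y-x}|\le L\|y-x\|^s .
\]
\item[(B3)] One of the following holds: (i) $d\ge2s$; (ii) $s=2$ and $d\ge2$; (iii) $s=2$, $d=1$, and for every $x\in\M$ there is a line $T_x$ through $x$ with $\mathrm{dist}(y,T_x)\le L\|y-x\|^2$ for all $y\in\M$.
\end{itemize}
For $s=1$, (B2) is a Lipschitz condition. Suppose that $\M$ is a compact $C^2$ submanifold of dimension $d\ge1$, with or without boundary, and that $g$ has a bounded second derivative. Taylor's formula in finitely many charts then gives (B1)--(B3) for some $L$, with $s=2$ and $G$ the intrinsic gradient. No density is assumed for $X$.

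Below, $c_0$ is a numerical constant. The constant $C$ depends only on $s,d,\nu,p,L$, the moment bounds and, where they appear, $\eta$ and $\epsilon$. We begin with the accuracy of Step II.

\begin{theorem}\label{thm:cells}
Assume \textup{(A1)}, \textup{(B1)}, \textup{(B3)}, and either \textup{(A2)} or \textup{(A2$'$)}. With probability at least $1-C\psi$, one can choose $y_Q\in\{X_i:i\in Q\}$ for each cell $Q$ at each level so that
\[
\frac1n\sum_{Q\in\mathcal Q_k}\sum_{i\in Q}\|X_i-y_Q\|^{2s}\le C(B\lambda)^{c_0}\,2^{-2sk}\qquad(k=0,\ldots,\ell).
\]
\end{theorem}

For large $n$, the finest cells thus have radius about $m^{-1/(2s)}$, however rough the curves are. Smoothing a single curve gives only the accuracy $m^{-1/(2+\gamma)}$.

Let $X_0$ be a new independent curve. For an estimator $\hat g$ that is given $X_0$ in full, put $R_{\rm full}=E\{\hat g(X_0)-g(X_0)\}^2$. For a predictor $\hat Y_0$ that is given $m$ noisy measurements of $X_0$ as in \eqref{model}, put $R_{\rm noisy}=E\{\hat Y_0-g(X_0)\}^2$. Our main result is the following.

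\begin{theorem}\label{thm:upper}
Assume \textup{(A1)} and \textup{(B1)--(B3)}, and let $\psi$ be given by \eqref{psi}. Under \textup{(A2$'$)}, the estimate \eqref{est} satisfies
\[
\max(R_{\rm full},R_{\rm noisy})\le C\psi\{\log(2+1/\psi)\}^{c_0}.
\]
Under \textup{(A2)}, for every $\epsilon>0$ and sufficiently small $\eta$, it satisfies $\max(R_{\rm full},R_{\rm noisy})\le C\psi^{1-\epsilon}$.
\end{theorem}

We make three observations, ignoring lower-order factors. First, take $s=2$ and $p=1$. Then
\[
\psi\le C\{n^{-4/(d+4)}+m^{-\min(1,4\beta)}\}.
\]
Indeed, if $u^4\le1$ denotes the sum in braces, then $n\ge u^{-4-d}$ and $m\ge u^{-2-\gamma}$, so $nm^2\ge u^{-\kappa}$. The contamination exponent therefore exceeds that of \eqref{LY} for every $\nu$. For twice differentiable curves, $m^{-8/15}$ becomes $m^{-1}$, and the sampling rate that suffices for $n^{-4/(d+4)}$ falls from $n^{7.5/(d+4)}$ to $n^{4/(d+4)}$.

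Second, the last term of $\psi$ can dominate exactly when $\kappa>6s+d$, that is, when
\[
p/\nu>\min(6s-4,\ 2+d/s).
\]
For Lipschitz functionals this reads $p/\nu>2$. There are then three phases:
\[
\psi\asymp\begin{cases}
m^{-1},& m\le n^{2s/(\kappa-4s)},\\
(nm^2)^{-2s/\kappa},& n^{2s/(\kappa-4s)}\le m\le n^{(\kappa-2s-d)/(4s+2d)},\\
n^{-2s/(2s+d)},& m\ge n^{(\kappa-2s-d)/(4s+2d)} .
\end{cases}
\]
In the middle phase, additional subjects reduce the error due to contamination. The two expressions in $\kappa$ come from the two ends of the hierarchy of cells. The first is the cost of finding a rough direction along which $g$ is linear. The second is the cost of separating neighbouring curves at each of $h^{-d}$ locations.

Third, Markov's inequality gives the bound on $R_{\rm full}$, multiplied by $t$, at every target $x$ outside a set of probability $1/t$. An exceptional set is unavoidable under (B1), which permits an isolated curve of probability $1/n$.

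The last theorem gives lower bounds. Let $\mathcal P$ consist of all $\M$, $g$ and laws of $X$ that satisfy (B1) and (B2) and have $\|x\|_\nu\le1$ on $\M$.

\begin{theorem}\label{thm:lower}
Let $s\in[1,2]$, $d>0$ and $\nu\in(0,1]$. Suppose that the design is uniform and $\varepsilon\sim N(0,1)$. There is a constant $c>0$ such that the following hold for all $n$ and $m$, the infima being over all procedures.
\begin{enumerate}
\item[\textup{(a)}] If the $\zeta_{ij}$ are standard normal and independent of the curves and the design, then $\inf\sup_{\mathcal P}R_{\rm noisy}\ge c\psi$.
\item[\textup{(b)}] If $X_{ij}^*\in\{-1,1\}$ has conditional mean $X_i(T_{ij})$, then
\[
\inf\sup_{\mathcal P}R_{\rm full}\ge c\{n^{-2s/(2s+d)}+(nm^2)^{-2s/(4+\gamma+d)}\}.
\]
\end{enumerate}
\end{theorem}

In cases (i) and (ii) of (B3), $\psi$ is therefore the minimax rate for $R_{\rm noisy}$ up to logarithms. Part (b) shows that, for noise allowed by (A1), a third phase can persist when the target is fully observed. We do not determine the minimax rate of $R_{\rm full}$ in every regime, nor do we claim that the third term is needed on a fixed smooth manifold.

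\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S.1\quad Preliminaries}

Write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(B\lambda)^{c_0}b$. The constants may change from line to line. Since the loss is at most $4L^2$, we may assume in the upper bounds that $h$ is smaller than any given constant.

Condition (B3) gives $4+\gamma+\bar d\le\kappa$. This is clear if $d\ge2s$; otherwise $s=2$ and $4+\gamma+\bar d=8+\gamma\le\kappa$. Hence \eqref{sizes} implies
\begin{equation}\label{basic}
1\le q\le n\psi,\qquad m^{-1}\le\psi\le h^2,\qquad K(h)/(qm^2)\lesssim h^4\le\psi .
\end{equation}

Because $n$ and $m$ are at most polynomial in $1/h$, the choice of $B$ gives
\[
n\,\pr(\|X\|_\nu>B/2)+nm\,E\big(|\zeta|1_{\{|\zeta|>B/2\}}\big)\lesssim\psi .
\]
If $\|X_i\|_\nu\le B/2$, then $E(S_{ij}\mid X_i,T_{ij})$ differs from $X_i(T_{ij})/B$ by at most $E(|\zeta_{ij}|1_{\{|\zeta_{ij}|>B/2\}}\mid X_i,T_{ij})$. By conditioning and coupling, at a cost $O(\psi)$ in probability and in risk, we may therefore assume that
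\[
\|X_i\|_\nu\le B/2,\qquad E(S_{ij}\mid X_i,T_{ij})=X_i(T_{ij})/B\qquad\text{for all }i,j .
\]
The law of a sign is determined by its mean. In this reduced model the $n$ subjects are therefore independent and identically distributed, whether the target was noisy or fully observed.

We now condition on $X_1,\ldots,X_n$. \emph{With high probability} means with probability at least $1-h^a$, where $a$ can be made any fixed number by adjusting constants. Union bounds over polynomially many events preserve this property.

Fix a resolution $\delta$ and write $Z_i^b=\theta_i+\xi_i^b$, where $\theta_i=EZ_i^b$. With $\Pi$ the projection onto step functions, $\theta_i=\Pi(fX_i)/B$. Consequently
\begin{equation}\label{theta}
\|\theta_i\|_\infty\le L,\qquad \|\theta_i-\theta_j\|\le L\|X_i-X_j\|,\qquad \|\theta_i-(\Pi f)X_i/B\|_\infty\lesssim\delta ,
\end{equation}
and $1/L\le\Pi f\le L$. For a step function $v$ we have $\ip{KS_{ij}1_{I(T_{ij})}}{v}=S_{ij}v(T_{ij})$, whose second moment is at most $L\|v\|^2$. Bernstein's inequality shows that, for fixed $A$, $v$ and $t\ge0$, with probability at least $1-2e^{-t}$,
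\begin{equation}\label{bern}
|\ip{\xi_A^b}{v}|\le C_1\|v\|\Big(\frac{t}{m|A|}\Big)^{1/2}+C_1\|v\|_\infty\frac{t}{m|A|}.
\end{equation}

\subsection*{S.2\quad Proof of Theorem \ref{thm:cells}}

The resolution is $h$ throughout this section. Put $\tilde d(i,A)=\hat d(i,A)-\|\xi_i^1\|^2$; replacing $\hat d$ by $\tilde d$ changes no minimizer. For a group $A$, let $t(i,A)$ be the least $t\ge0$ for which \eqref{bern} holds with $b=1$, the set $\{i\}$, and
\[
v=v(i,A)=2(\theta_i-\theta_A)-\xi_A^2-\xi_A^3 .
\]

\begin{lemma}\label{lem:dist}
Fix a family $\mathcal F$ of at most $n$ groups. The following hold with high probability.
\begin{enumerate}
\item[\textup{(a)}] Every $A\in\mathcal F$ is admissible and has $t(i,A)\lesssim\lambda$ for all $i$.
\item[\textup{(b)}] Every map $a$ from subjects to groups satisfies $\sum_it\{i,a(i)\}\lesssim\lambda(n+qj)$, where $j$ is the number of values of $a$.
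\item[\textup{(c)}] For all $i$ and all admissible $A,A'$,
\begin{align}
\big|\tilde d(i,A)-\|\theta_i-\theta_A\|^2\big|&\le\tfrac12\|\theta_i-\theta_A\|^2+C\lambda^3\{h^2+h^2t(i,A)^{1/2}+\psi\,t(i,A)\},\label{dist1}\\
\big|\ip{Z_A^2-Z_{A'}^2}{Z_A^3-Z_{A'}^3}-\|\theta_A-\theta_{A'}\|^2\big|&\le\tfrac12\|\theta_A-\theta_{A'}\|^2+C\lambda^3h^2.\label{dist2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The value of $\xi_A^b$ on a cube $I$ is $\ip{\xi_A^b}{K1_I}$. By \eqref{bern} with $t=C\lambda$, it is $O[\lambda\{1+K/(qm)\}]$ for all $I$ and all $A\in\mathcal F$. This gives admissibility for small $h$.

Given blocks 2 and 3, $\pr\{t(i,A)>t\}\le2e^{-t}$, which completes (a). It also gives $Ee^{t(i,A)/2}\le3$. For a fixed map $a$ the variables $t\{i,a(i)\}$ are conditionally independent, so their sum exceeds $2(n\log3+y)$ with probability at most $e^{-y}$. At most $n^{qj+n}$ maps take $j$ values. A union bound with $y=C\lambda(n+qj)$ proves (b).

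For (c), we first show that all admissible $A$ satisfy
\begin{equation}\label{norms}
\|\xi_A^b\|_\infty\lesssim\lambda^2m\psi,\qquad \|\xi_A^b\|\lesssim\lambda^2m^{1/2}h^2\qquad(b=2,3).
\end{equation}
The first bound follows from admissibility, \eqref{basic} and \eqref{theta}. If $K\ge qm$, the second follows from $\int|Z_A^b|\le1$, because
\[
\|\xi_A^b\|^2\lesssim1+\|Z_A^b\|_\infty\lesssim\lambda^2K/(qm)\lesssim\lambda^2mh^4 .
\]
If $K<qm$, then $\|\xi_A^b\|_\infty\lesssim\lambda^2$. Apply \eqref{bern} with $t=C(K+q)\lambda$ simultaneously to all groups and all step functions with values in $h^2\mathbb Z\cap[-C\lambda^2,C\lambda^2]$. Taking $v$ to be the rounding of $\xi_A^b$ gives
\[
\|\xi_A^b\|^2\le2\ip{\xi_A^b}{v}-\|v\|^2+h^4\lesssim\lambda^3\frac{K+q}{qm}+h^4\lesssim\lambda^3mh^4 .
\]
This proves \eqref{norms}.

Next apply \eqref{bern} with $t=Cq\lambda$, which allows a union bound over all $(i,A,A')$. Conditioning on block 2 and using \eqref{norms}, we obtain $|\ip{\xi_{A'}^2}{\xi_A^3}|\lesssim\lambda^3h^2$ for admissible $A,A'$. For $u=\theta_i-\theta_A$ or $u=\theta_A-\theta_{A'}$, and $b=2,3$, we also obtain
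\[
|\ip{\xi_A^b}{u}|\le C\|u\|(\lambda/m)^{1/2}+C\lambda/m\le\|u\|^2/8+C\lambda h^2 .
\]
Expanding the inner product now gives \eqref{dist2}. For $u=\theta_i-\theta_A$,
\[
\tilde d(i,A)-\|u\|^2=\ip{\xi_i^1}{v(i,A)}-\ip{u}{\xi_A^2+\xi_A^3}+\ip{\xi_A^2}{\xi_A^3}.
\]
By \eqref{norms} and the definition of $t=t(i,A)$, the first term is at most $\|u\|^2/4+C\lambda^2(h^2t^{1/2}+\psi t)$ in absolute value. This proves \eqref{dist1}.
\end{proof}

The criterion \eqref{facility} involves squared distances, whereas we need their $s$th powers. The next lemma obtains these from the optimality of $\A$ under the addition of a single group.

\begin{lemma}\label{lem:cover}
Let $\Delta_i=\min_{A\in\A}\|\theta_i-\theta_A\|$. With high probability, $\sum_i\Delta_i^{2s}\lessapprox n\psi$.
\end{lemma}

\begin{proof}
Let $J=\lfloor n/q\rfloor\asymp h^{-\bar d}$. We construct disjoint groups $A_J^*,\ldots,A_1^*$, in this order, from the true curves. When $A_j^*$ is chosen, at least $jq$ subjects remain. If $j\ge L$, then (B1) covers $\M$ by at most $j$ balls of radius $(L/j)^{1/d}$, and we take $q$ remaining subjects from one ball. Otherwise we take any $q$ of them. By \eqref{theta}, the diameter $r_j$ of $\{\theta_i:i\in A_j^*\}$ satisfies $r_j\lesssim j^{-1/d}\le j^{-1/\bar d}$. Since $2s\le\bar d$,
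\begin{equation}\label{diam}
q\sum_jr_j^2\lesssim\lambda nh^2,\qquad q\sum_jr_j^{2s}\lesssim\lambda n\psi .
\end{equation}
Fewer than $q\le n\psi$ subjects are left over.

Apply Lemma \ref{lem:dist} with $\mathcal F=\{A_j^*\}$. It gives
\begin{equation}\label{oracle}
\tilde d(i,A_j^*)\lesssim r_j^2+\lambda^4h^2\qquad(i\in A_j^*),
\end{equation}
and $\tilde d(i,A_1^*)\lesssim1$ for the leftover subjects. Thus the criterion \eqref{facility}, written with $\tilde d$, is at most $C\lambda^5nh^2$ at $\mathcal F$.

Let $a(i)\in\A$ minimize $\tilde d(i,\cdot)$, and put $t_i=t\{i,a(i)\}$. By \eqref{dist1}, $\tilde d\{i,a(i)\}\ge-C\lambda^3h^2(1+t_i)$. By Lemma \ref{lem:dist}(b), the criterion at $\A$ is therefore at least
\[
\lambda^5qh^2|\A|-C\lambda^4h^2(n+q|\A|).
\]
For small $h$, comparing the two values gives $q|\A|\lesssim n$. Hence $\sum_it_i\lesssim\lambda n$.

Adding $A_j^*$ to $\A$ cannot decrease the criterion. For every $j$, therefore,
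\[
\frac1q\sum_{i\in A_j^*}\big[\tilde d\{i,a(i)\}-\tilde d(i,A_j^*)\big]\le\lambda^5h^2 .
\]
Let $\bar t_j$ be the average of $t_i$ over $A_j^*$. Together with \eqref{dist1}, \eqref{oracle} and Jensen's inequality, this bounds the average of $\Delta_i^2$ over $A_j^*$. As $\Delta_i$ varies by at most $r_j$ on $A_j^*$, we get
\[
\max_{i\in A_j^*}\Delta_i^2\lessapprox r_j^2+h^2+h^2\bar t_j^{1/2}+\psi\bar t_j .
\]
Now $\Delta_i\le2L$, while $\min(1,y)^s\le y$ and $y^{s/2}\le1+y$ for $y\ge0$. It follows that
\[
\max_{i\in A_j^*}\Delta_i^{2s}\lessapprox r_j^{2s}+\psi(1+\bar t_j).
\]
Multiply by $q$, sum over $j$, and use \eqref{diam} and $\sum_it_i\lesssim\lambda n$. The leftover subjects contribute $O(n\psi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cells}]
A minimizing family has at most $n$ members, and it depends only on blocks 1--3. Apply Lemma \ref{lem:dist} to blocks 4--6 with $\mathcal F=\A$. By \eqref{dist1}, the distances $D_i=\|\theta_i-\theta_{\hat a(i)}\|$ satisfy $D_i\lessapprox\Delta_i+h$. Hence $\sum_iD_i^{2s}\lessapprox n\psi$. Moreover, $\hat\rho$ obeys \eqref{dist2} on $\A$.

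We exhibit a good candidate for \eqref{tree}. Take the covers in (B1) with radii $2^{-k}$ $(k=0,\ldots,\ell)$. Link each point of $\M$ to a nearest centre of level $\ell$, and each centre to a nearest centre of the preceding level. This gives nested partitions of $\M$, the $k$th of which has at most $L2^{kd}$ parts, each of diameter at most $2^{2-k}$.

For $A\in\A'$, let $j(A)$ minimize $D_j$ subject to $\hat a(j)=A$. At level $k$, classify the members of $\A'$ by the part containing $X_{j(A)}$. Let $\pi_k^*$ map each class to a member with the smallest $D_{j(A)}$. These maps are feasible, and
\[
\|\theta_{\hat a(i)}-\theta_{\pi_k^*\hat a(i)}\|\le2D_i+C2^{-k}.
\]
By \eqref{dist2} and $\psi\lesssim4^{-ks}$, the minimum of \eqref{tree} is $\lessapprox n$. Using \eqref{dist2} again, the selected maps satisfy
\[
\sum_iw_k(i)^{2s}\lessapprox n4^{-ks},\qquad w_k(i)=\|\theta_i-\theta_{\pi_k\hat a(i)}\| .
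\]
For $Q\in\mathcal Q_k$ put $y_Q=X_j$, where $j\in Q$ minimizes $w_k$. For $i\in Q$, \eqref{theta} gives
\[
\|X_i-y_Q\|\lesssim B(\|\theta_i-\theta_j\|+h)\lesssim B\{w_k(i)+h\},
\]
and the theorem follows.
\end{proof}

\subsection*{S.3\quad Proof of Theorem \ref{thm:upper}}

For a set $Q$ of subjects, let $\mathbf X_Q$ be the operator $v\mapsto(\ip{X_i}{v})_{i\in Q}$. For operators, $\|\cdot\|$ is the operator norm and $\sigma_j$ is the $j$th largest singular value.

\begin{lemma}\label{lem:pca}
Fix $Q$, $J$ and a resolution $\delta\in[h^2,1]$, and let $K=K(\delta)$. Let $P$ project onto the leading $J$ eigenvectors of $\hat\Gamma_Q$. With high probability,
\[
\|(\mathrm{Id}-P)\mathbf X_Q\|^2\lessapprox\sigma_{J+1}^2(\mathbf X_Q)+|Q|\delta^2+\frac{|Q|}{m}+\frac{(K|Q|)^{1/2}}{m}+\frac K{m^2}.
\]
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). If $W_j$ are independent centred $a\times b$ matrices with $\|W_j\|\le R$, and $\|\sum EW_jW_j^*\|$ and $\|\sum EW_j^*W_j\|$ are at most $\sigma^2$, then
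\[
\pr\Big(\big\|\textstyle\sum W_j\big\|\ge t\Big)\le(a+b)\exp\{-t^2/(2\sigma^2+2Rt/3)\}.
\]
On the $K$-dimensional space of step functions, let $\Theta$, $\Xi$ and $\Xi'$ be the operators with rows $\theta_i$, $\xi_i^7$ and $\xi_i^8$ $(i\in Q)$. For a fixed operator $F$ into this space,
\[
\Xi F=m_0^{-1}\sum_{i,j}\mathbf e_i(F^*\chi_{ij})^{T},\qquad \chi_{ij}=KS_{ij}1_{I(T_{ij})}-\theta_i ,
\]
where $\mathbf e_i$ are the coordinate vectors. The covariance of $\chi_{ij}$ has norm at most $L$, and $\theta_i$ is a convex combination of the functions $\pm K1_I$. Thus, with high probability,
\begin{equation}\label{matrix}
\|\Xi F\|\lessapprox\|F\|\{(|Q|+\operatorname{rank}F)/m\}^{1/2}+m^{-1}\max_I\|F^*(K1_I)\| ,
\end{equation}
and likewise for $\Xi'$. Taking $F$ to be the identity, and then the vector $K1_I$, yields
\[
\|\Xi'\|\lessapprox\{(|Q|+K)/m\}^{1/2},\qquad \max_I\|\Xi'(K1_I)\|\lessapprox(K|Q|/m)^{1/2}+K/m .
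\]
Let $P_\theta$ project onto the span of the $\theta_i$ $(i\in Q)$. Apply \eqref{matrix} with $F=P_\theta$, and conditionally on block 8 with $F=\Xi'^*$. This gives
\[
w:=\|\Xi P_\theta\|^2+\|\Xi'P_\theta\|^2+\|\Xi\Xi'^*\|\lessapprox|Q|/m+(K|Q|)^{1/2}/m+K/m^2 .
\]
For a unit vector $z$, we have $z^T\hat\Gamma_Qz=\ip{(\Theta+\Xi)^*z}{(\Theta+\Xi')^*z}$. Hence
\[
\big|z^T\hat\Gamma_Qz-\|\Theta^*z\|^2\big|\le\|\Theta^*z\|^2/2+w .
\]
By the min--max principle, the $(J+1)$th eigenvalue of $\hat\Gamma_Q$ is at most $3\sigma_{J+1}^2(\Theta)/2+w$. Considering $z$ with $Pz=0$, we conclude that $\|(\mathrm{Id}-P)\Theta\|^2\le3\sigma_{J+1}^2(\Theta)+4w$.

Finally, regard $\Theta$ as an operator on $\mathcal L^2(D)$. By \eqref{theta} it is within $C|Q|^{1/2}\delta$ of $B^{-1}\mathbf X_QM$, where $M$ is multiplication by $\Pi f$. Both $M$ and $M^{-1}$ have norm at most $L$, and the lemma follows.
\end{proof}

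\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\mathbf g=\{g(X_i)\}_{i\le n}$. We first show that, with high probability,
\begin{equation}\label{approx}
\|(\mathrm{Id}-H)\mathbf g\|^2\lessapprox n\psi .
\end{equation}
The cells do not depend on blocks 7 and 8, so Lemma \ref{lem:pca} applies to all of them simultaneously.

Let $y_k(i)=y_Q$ for $i\in Q\in\mathcal Q_k$, as in Theorem \ref{thm:cells}. Put $e_k(i)=\|X_i-y_k(i)\|$ and $e_{-1}(i)=1$. Define
\[
b_0(i)=G\{y_0(i)\},\qquad b_k(i)=G\{y_k(i)\}-G\{y_{k-1}(i)\}\quad(k\ge1).
\]
By nesting, $b_k(i)$ takes a single value $b_Q$ on each $Q\in\mathcal Q_k$. By (B2), $\|b_Q\|\le2L$ and $\|b_k(i)\|\le L\{e_k(i)+e_{k-1}(i)\}^{s-1}$. Theorem \ref{thm:cells} and H\"older's inequality give
\begin{equation}\label{holder}
\sum_i\|b_k(i)\|^ae_\ell(i)^{a'}\lessapprox n\,2^{-ka(s-1)}h^{a'}\qquad\text{for }(a,a')=(2,2),\ (2,0),\ (4,0),
\end{equation}
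because $a(s-1)+a'\le2s$ in each case. Also by (B2),
\[
g(X_i)=\big[g\{y_\ell(i)\}-\ip{G\{y_\ell(i)\}}{y_\ell(i)}\big]+\sum_{k=0}^\ell\ip{b_k(i)}{X_i}+O\{e_\ell(i)^s\}.
\]
The term in square brackets is constant on the finest cells, so it defines a vector in $V$. The remainders have sum of squares $\lessapprox n\psi$. Since $\ell\lesssim\lambda$, Lemma \ref{lem:pca} reduces \eqref{approx} to showing that, for each $k$ and with $K_k=K(\delta_k)$,
\begin{equation}\label{level}
\sum_{Q\in\mathcal Q_k}\|b_Q\|^2\Big\{\sigma_{J_Q+1}^2(\mathbf X_Q)+|Q|\delta_k^2+\frac{|Q|}m+\frac{(K_k|Q|)^{1/2}}m+\frac{K_k}{m^2}\Big\}\lessapprox n\psi .
\end{equation}

Consider the first term. The operator with rows $y_\ell(i)$ $(i\in Q)$ has rank at most $n_Q$. Its difference from $\mathbf X_Q$ has squared Hilbert--Schmidt norm $\sum_{i\in Q}e_\ell(i)^2$. Hence
\[
\sigma_{J_Q+1}^2(\mathbf X_Q)\le2^{-(\ell-k)d}\sum_{i\in Q}e_\ell(i)^2 .
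\]
By \eqref{holder}, the contribution to \eqref{level} is $\lessapprox n\psi\,2^{(\ell-k)(2s-2-d)}$. This suffices in cases (i) and (ii) of (B3), where $d\ge2s-2$. In case (iii), project $X_i$ onto the line $T_{y_\ell(i)}$ instead. The resulting operator has rank at most $2n_Q$, so $\sigma_{J_Q+1}^2(\mathbf X_Q)\lesssim\sum_{i\in Q}e_\ell(i)^4$, which again suffices.

The second term contributes $\lessapprox n2^{-2k(s-1)}\delta_k^2=n\psi$, and the third contributes $\lesssim n/m\le n\psi$.

For the last two terms, note that $\delta_k^{-4-\gamma}2^{kd}$ is geometric in $k$. It equals $h^{-s(4+\gamma)}$ at $k=0$ and is of order $h^{-4-\gamma-d}$ at $k=\ell$. It is therefore $\lesssim h^{-\kappa}\le nm^2$ for all $k$, and so
\[
K_k|\mathcal Q_k|/m^2\lesssim n\delta_k^4 .
\]
By the Cauchy--Schwarz inequality and \eqref{holder}, the fourth term contributes at most
\[
\big(K_k|\mathcal Q_k|/m^2\big)^{1/2}\Big\{\sum_i\|b_k(i)\|^4\Big\}^{1/2}\lessapprox n\delta_k^22^{-2k(s-1)}=n\psi .
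\]
The fifth contributes $\lesssim n\delta_k^4\lesssim nh^4\le n\psi$, since $\delta_k\le2h$. This proves \eqref{level} and hence \eqref{approx}.

We now remove the conditioning on the curves. On the exceptional event, $\|(\mathrm{Id}-H)\mathbf g\|^2\le nL^2$. By construction and \eqref{sizes}, we always have $\dim V\lesssim\lambda h^{-d}\le\lambda n\psi$. Give the target a notional response $Y_n$ from \eqref{model}, and put $\hat Y_i=\sum_{j\ne i}H_{ij}Y_j$. Then
\[
\hat Y_i-g(X_i)=(H\mathbf g-\mathbf g)_i-H_{ii}g(X_i)+\sum_{j\ne i}H_{ij}\varepsilon_j .
\]
The matrix $H$ is independent of the $\varepsilon_j$, and $\sum_{i,j}H_{ij}^2=\dim V$. By exchangeability of the subjects,
\[
E\{\hat Y_n-g(X_n)\}^2=\frac1n\sum_iE\{\hat Y_i-g(X_i)\}^2\le\frac1nE\big\{2\|(\mathrm{Id}-H)\mathbf g\|^2+3L^2\dim V\big\}\lessapprox\psi .
\]
Truncation does not increase the error. Substituting the two choices of $B$ gives the two assertions.
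\end{proof}

\subsection*{S.4\quad Proof of Theorem \ref{thm:lower}}

\emph{Construction.} Fix an integer $k>d$ and put $\rho=2^{-k/d}<1/2$. Let $\varphi_1,\ldots,\varphi_k$ be smooth orthonormal functions supported in the half $\{t_1<1/2\}$ of $D$. For a small constant $c_1$ and $\delta=\rho^l$ $(l\ge1)$, define the set of \emph{bases}
\[
\mathcal C_\delta=\Big\{c_1\sum_{j=1}^l\rho^j\sum_{a=1}^kw_{ja}\varphi_a:\ w_{ja}\in\{0,1\}\Big\}.
\]
It has $\delta^{-d}$ elements, at mutual distances $\gtrsim\delta$.

Divide the other half of $D$ into $K\asymp\delta^{-\gamma}$ equal cubes. Let $\phi_I$ be a fixed smooth bump of height one, rescaled to have support in the cube $I$. For each base $z$, put
\[
\phi_z=c_1\delta\sum_I\omega_{z,I}\phi_I ,
\]
where the $\omega_{z,I}$ are independent uniform signs. Then $\|\phi_z\|\asymp\delta$ does not depend on the signs, and $\|\phi_z\|_\nu\le Cc_1$.

For small $c_1$, the curves $z$ and $z\pm\phi_z$ have H\"older norm at most one, and any set of them satisfies (B1). Indeed, suppose $\rho^{j+1}<r\le\rho^j$ with $j<l$. Classifying by the first $j$ rows of $(w_{ja})$ gives at most $\rho^{-jd}\le r^{-d}$ classes, each of diameter at most $Cc_1\rho^j\le r$. If $r\le\delta$, there are at most $3\delta^{-d}\le Lr^{-d}$ curves altogether.

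These curves are at mutual distances $\gtrsim\delta$. Any assignment of the values $\pm\alpha$, with $\alpha=c_2\delta^s$ and $c_2$ small, therefore satisfies (B2) with $G=0$. Below, $\delta$ is always the largest $\rho^l$ that satisfies the stated inequality, and $c$ is a small constant.

\emph{The first term in} (a) \emph{and} (b). Let $X$ be uniform on $\mathcal C_\delta$, and give the bases the values $\pm\alpha$. Even if all curves are revealed, changing one sign costs a Kullback--Leibler divergence of $2n\delta^d\alpha^2$. Take $n\delta^{2s+d}\le c$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that, when these divergences are bounded, any procedure misidentifies on average a fixed fraction of the signs, for some choice of signs. The risk is thus $\gtrsim\alpha^2\asymp n^{-2s/(2s+d)}$.

\emph{The second term in} (a). Let $X$ be uniform on the two constant functions $\pm m^{-1/2}$, and let $g(x)=\int x$. The two laws of the new measurements have divergence $2$. Any predictor therefore has the wrong sign with probability bounded away from zero, and $R_{\rm noisy}\gtrsim1/m$.

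\emph{The third term in} (a). Let $X=z+u\phi_z$, where $u$ is a uniform sign and $z$ is uniform on $N$ bases, and let $g(X)=u\alpha$. We use two versions. In the first, all $N=\delta^{-d}$ bases are used and $\alpha=c_2\delta^s$. In the second, $N=1$, $z=0$ and $g(x)=\ip{\phi_0}{x}/\|\phi_0\|$, so that $\alpha\asymp\delta$.

Reveal all design points, all bases, and the signs $u$ of the training subjects. The responses then carry no further information. Let $z$ be the base of the new curve. In a cube $I$, the $n_I$ training measurements with base $z$ form a vector $W_I\sim N(\omega_{z,I}v_I,\mathrm{Id})$, where $v_I$ is known and $|v_I|^2\le\delta^2n_I$. Given the training data, the $\omega_{z,I}$ are independent with means $\mu_I=\tanh(v_I^TW_I)$. Conditionally on $v_I$,
\begin{equation}\label{tanh}
E\mu_I^2\le\min(1,|v_I|^2+|v_I|^4)\le2|v_I|^2 .
\end{equation}

Given also the sign $u$ of the new curve, its measurements in different cubes are independent. The $m_I$ measurements in $I$ have density
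\[
p_I(w)\{1+u\mu_I\tanh(\tilde v_I^Tw)\},
\]
where $|\tilde v_I|^2\le\delta^2m_I$ and $p_I$ is the equal mixture of $N(\pm\tilde v_I,\mathrm{Id})$. Its other measurements do not depend on $u$.

Use $\{(1+y)^{1/2}-(1-y)^{1/2}\}^2\le2y^2$, the bound \eqref{tanh} for both $v_I$ and $\tilde v_I$, and subadditivity over products. The expected squared Hellinger distance between the laws for $u=1$ and $u=-1$ is then at most
\[
8\delta^4\sum_IE(n_Im_I)\lesssim nm^2\delta^{4+\gamma}/N .
\]
If $nm^2\delta^{4+\gamma}/N\le c$, the expected total variation distance is at most $1/2$. Every guess of $u$ then errs with probability at least $1/4$, so the risk averaged over the $\omega_{z,I}$ is at least $\alpha^2/4$. The two versions give $(nm^2)^{-2s/(4+\gamma+d)}$ and $(nm^2)^{-2/(4+\gamma)}$. The larger of these is $(nm^2)^{-2s/\kappa}$, which completes (a).

\emph{The second term in} (b). We use the second-moment method (Ingster and Suslina, 2003). Draw $z$ uniformly from the $N=\delta^{-d}$ bases. Let $X=z$ with probability $1/2$, and $X=z\pm\phi_z$ with probability $1/4$ each. Put $g(z)=\tau_z\alpha$ and $g(z\pm\phi_z)=-\tau_z\alpha$, where the $\tau_z$ are independent uniform signs and $\alpha=c_2\delta^s$.

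Reveal the base and the value $g(X_i)$ of every training subject; these are independent of the $\tau_z$. The subjects with base $z$ fall into two classes according to the sign of $g(X_i)$, and $\tau_z$ determines which class is perturbed by $\pm\phi_z$. The other subjects carry no information about $\tau_z$.

Let $P_0$ be the law of the measurements when neither class is perturbed. If the perturbed class has $j$ members, the likelihood ratio with respect to $P_0$ is
\[
\Lambda=E_\omega\prod_{i=1}^jE_u\prod_{a=1}^m\{1+u\phi_z(T_{ia})X_{ia}^*\}.
\]
Let $R=\ip{\phi_z}{\phi_z'}$, where $\phi_z'$ is an independent copy of $\phi_z$. This is a sum of $K$ independent signs with coefficients at most $\delta^2/K$, so it is sub-Gaussian with variance parameter $\delta^4/K$. Whenever $jm^2\delta^4<K$,
\[
E_{P_0}\Lambda^2=E\Big\{\frac{(1+R)^m+(1-R)^m}2\Big\}^j\le E\exp(jm^2R^2/2)\le(1-jm^2\delta^4/K)^{-1/2}.
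\]
With probability at least $3/4$, at most $4n/N$ subjects have base $z$. On this event, if $nm^2\delta^{4+\gamma+d}\le c$, the laws for $\tau_z=1$ and $\tau_z=-1$ are both within $1/4$ of $P_0$ in total variation. Averaging over the random signs, we obtain $E\{\hat g(z)-g(z)\}^2\gtrsim\alpha^2$ for every base $z$. The bases carry half of the probability, so $\sup_{\mathcal P}R_{\rm full}\gtrsim\alpha^2\asymp(nm^2)^{-2s/(4+\gamma+d)}$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.} 50, 2359--2385.
\item Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes Monogr. Ser.} 54, 177--186.
\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.
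\item Chen, D. and M\"uller, H.-G. (2012). Nonlinear manifold representations for functional data. \emph{Ann. Statist.} 40, 1--29.
\item Cheng, M.-Y. and Wu, H.-T. (2013). Local linear regression on manifolds and its geometric interpretation. \emph{J. Am. Statist. Assoc.} 108, 1421--1434.
\item Donoho, D. L. and Grimes, C. (2005). Image manifolds which are isometric to Euclidean space. \emph{J. Math. Imaging Vision} 23, 5--24.
\item Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. \emph{Proc. 37th Conf. Learning Theory}.
\item Ferraty, F. and Vieu, P. (2006). \emph{Nonparametric Functional Data Analysis}. Springer.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 76--102.
\item Forzani, L., Fraiman, R. and Llop, P. (2016). Nonparametric regression based on discretely sampled curves. arXiv:1604.08428.
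\item Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39, 805--812.
\item H\"ormann, S. and Jammoul, F. (2021). Prediction in functional regression with discretely observed and noisy covariates. arXiv:2112.06486.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kulkarni, S. R. and Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. \emph{IEEE Trans. Inform. Theory} 41, 1028--1039.
\item Liao, W., Maggioni, M. and Vigogna, S. (2022). Multiscale regression on unknown manifolds. \emph{Math. Eng.} 4, 1--25.
\item Lin, Z. and Yao, F. (2021). Functional regression on the manifold with contamination. \emph{Biometrika} 108, 167--181. arXiv:1704.03005.
\item Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electron. J. Statist.} 6, 1745--1778.
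\item Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{J. Mach. Learn. Res.} 21(174), 1--38.
\item Royer, M. (2017). Adaptive clustering through semidefinite programming. \emph{Adv. Neural Inform. Process. Syst.} 30.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
\end{list}}

\end{document}
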